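# ON THE ATTAINABLE ACCURACY OF SKELETON FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Gimbutas, Martinsson, and Rokhlin showed that an $m\times n$ matrix $A$ can be approximated by $\mathcal U B\mathcal V^*$, where $B$ is a $k\times k$ submatrix of $A$ and $\mathcal U,\mathcal V$ are well-conditioned interpolation matrices. Their spectral error is $\sqrt{1+kd}\,\sigma_{k+1}$, where $d=\min(m,n)-k$. Let $A_k$ be the truncated singular value decomposition. For matrices with the gap $\sigma_k\ge 8k\|A-A_k\|_F$, we reduce the error to $O(\sqrt{k\log (2k)})\,\sigma_{k+1}$, independently of $m$ and $n$, and show that the order $\sqrt k$ cannot be beaten. For the same matrices, the squared Frobenius error can be kept within $O(k\log (2k))\,\sigma_{k+1}^2$ of that of $A_k$. This order is sharp, including the logarithm. Without a gap, we obtain the spectral factor $4\max\{k^{1/2}d^{1/6},(kd)^{1/4}\}$. In all cases the original bounds on $\mathcal U,\mathcal V$ are retained up to constants.

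**Key words.** interpolative decomposition, low rank approximation, volume sampling, lower bounds

**AMS subject classifications.** 65F55, 15A23, 60B20

## 1. Introduction

Many fast algorithms replace a matrix of low numerical rank by one of its own submatrices, together with two interpolation operators. Since the compressed matrix consists of entries of the original one, it is cheap to assemble and can be compressed again. The subject of this paper is the loss of accuracy that such a representation entails.

The benchmark is the singular value decomposition (SVD). It splits an $m\times n$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ as

$$A=U\Sigma V^*+E, \tag{1.1}$$

where $A_k=U\Sigma V^*$ is a best approximation of rank $k$ and $\|E\|_2=\sigma_{k+1}$. The *skeleton factorization* of Cheng, Gimbutas, Martinsson, and Rokhlin [4] is

$$A=\mathcal U A_{IJ}\mathcal V^*+X. \tag{1.2}$$

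Here $A_{IJ}$ is the submatrix in $k$ rows $I$ and $k$ columns $J$. The rows $I$ of $\mathcal U$ form an identity matrix, and so do the rows $J$ of $\mathcal V$. With $d=\min(m,n)-k$, the main theorem of [4] provides well-conditioned $\mathcal U,\mathcal V$ for which

$$\|X\|_2\le\sqrt{1+kd}\;\sigma_{k+1}. \tag{1.3}$$

The estimate (1.3) is inherited from the column selection theorem of Gu and Eisenstat [11], and later treatments of (1.2) also begin with a column selection [17]. In the Frobenius norm, volume sampling [9] gives

$$\|X\|_F^2\le\|E\|_F^2+k\sum_{j\ge1}\sigma_{k+j}^2. \tag{1.4}$$

Osinsky [14] attains (1.3) and (1.4) together from a single SVD. Randomized methods are studied in [3, 5], and the corresponding bounds for cross approximation are in [14, 18]. We know of no published general bound for (1.2) of smaller order than (1.3).

A hypothesis of Goreinov, Tyrtyshnikov, and Zamarashkin [10], proved for $k=2$ in [15], would replace the factor in (1.3) by $\sqrt{\min(m,n)}$ for real matrices. Column selection cannot remove the dependence on the dimension, because it may lose a factor of order $\sqrt n$ even when $k=1$ [8].

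The form (1.2), however, does not require that $k$ entire columns be reproduced. It requires only that $X$ vanish on $I\times J$. We determine what this freedom is worth for nearly rank-deficient matrices, by which we mean those satisfying

$$\sigma_k\ge 8k\,\|E\|_F. \tag{1.5}$$

Under (1.5), we construct a factorization (1.2) such that

$$\|X\|_2\le\sigma_{k+1}+8h,\qquad \|X\|_F^2\le\|E\|_F^2+64h^2,\qquad\text{where}\quad h^2=k\sum_{j=1}^{k}\frac{\sigma_{k+j}^2}{j} \tag{1.6}$$

(Theorem 3). In comparison with (1.4), the sum has acquired harmonic weights and stops after $k$ terms. In particular,

$$\|X\|_2\le 9\sqrt{k(1+\log k)}\;\sigma_{k+1}. \tag{1.7}$$

The logarithm disappears if $\sigma_{k+j}/\sigma_{k+1}$ decays like any fixed power of $j$.

Two examples, both satisfying (1.5), limit further improvement (Theorem 5). In the first, every factorization (1.2) has $\|X\|_2\ge\frac13\sqrt{k+1}\,\sigma_{k+1}$. In the second, which exists for all large $k$, every factorization has $\|X\|_F^2\ge\|E\|_F^2+c\,k\log k\;\sigma_{k+1}^2$. Thus, under (1.5), the worst-case excess in the squared Frobenius error is known up to a constant. The worst-case spectral error is known up to a factor $\sqrt{\log k}$.

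We do not know whether (1.6) holds without a gap. For matrices without one, we prove the weaker estimate

$$\|X\|_2\le4\max\{k^{1/2}d^{1/6},\,(kd)^{1/4}\}\,\sigma_{k+1} \tag{1.8}$$

(Theorem 4). When $d$ is comparable to $k$, as it is when two skeletons are merged and recompressed, this lowers the order of (1.3) from $k$ to $k^{2/3}$.

*Remark 1.* In the construction of [4], the product $\mathcal U A_{IJ}$ coincides with the columns $J$ of $A$. In ours it does so only up to the error $X$. By the lower bound of [8], this concession is necessary for both (1.7) and (1.8).

Section 2 collects notation and known facts. The upper bounds are proved in section 3, and section 4 turns the main proof into a randomized procedure. The lower bounds occupy section 5, and section 6 lists the questions that remain open.

## 2. Preliminaries

Matrices are real or complex, and our constructions give real factors for real $A$. We assume throughout that $1\le k<\min(m,n)$ and $\sigma_k>0$. Singular values and eigenvalues whose index exceeds the size of the matrix are taken to be zero.

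The identity is denoted by $\mathrm{Id}$, a scalar added to a matrix stands for a multiple of $\mathrm{Id}$, and $\preceq$ is the semidefinite order. For an index set $I$, the matrix $P_I$ has columns $e_i$, $i\in I$. The matrix $M_I=P_I^*M$ consists of the rows $I$ of $M$, and $M_I^*$ means $(M_I)^*$. We write $H_p=1+\frac12+\dots+\frac1p$.

In (1.2) we have $\mathcal U_I=\mathcal V_J=\mathrm{Id}$. Following [4], we denote the remaining parts by $S=\mathcal U_{I^c}$ and $T=\mathcal V_{J^c}^*$.

**Theorem 1** (Cheng, Gimbutas, Martinsson, and Rokhlin [4]). *There is a factorization (1.2) satisfying (1.3), with $\|S\|_F\le\sqrt{k(m-k)}$ and $\|T\|_F\le\sqrt{k(n-k)}$.*

*Remark 2.* Let $L$ be $m\times k$ and $R$ be $n\times k$. If $L_I$ and $R_J$ are invertible and $L_IR_J^*=A_{IJ}$, then (1.2) holds with

$$\mathcal U=LL_I^{-1},\qquad \mathcal V=RR_J^{-1},\qquad X=A-LR^*. \tag{2.1}$$

A *volume sample* for a $p\times k$ matrix $L$ of rank $k$ is a random set $I$ of $k$ row indices, drawn with probability $|\det L_I|^2/\det(L^*L)$. The next two estimates are known; see [1, 7].

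**Lemma 1.** *If $I$ is a volume sample for $L$, then*

$$\mathbb E\,(L_I^*L_I)^{-1}\preceq(p-k+1)(L^*L)^{-1}. \tag{2.2}$$

*If moreover $L$ has orthonormal columns and $L^*w=0$, then*

$$\mathbb E\,\|L_I^{-1}w_I\|^2\le k\|w\|^2. \tag{2.3}$$

*Remark 3.* Given $p$ nonnegative random variables on a finite probability space, there is an outcome of positive probability at which each is at most $p$ times its mean. To see this, divide each variable of nonzero mean by that mean, and add.

We also use the standard inequality [12, section 3.3]

$$|\operatorname{tr}(C_1C_2C_3C_4)|\le\sum_j\sigma_j(C_1)\sigma_j(C_2)\sigma_j(C_3)\sigma_j(C_4). \tag{2.4}$$

The last result of this section is needed only for a lower bound. A *Gaussian matrix* has independent real standard normal entries.

**Theorem 2** (Szarek [16]; Davidson and Szarek [6]). *There are absolute constants $c_0,C_0>0$ such that a $k\times k$ Gaussian matrix $\Gamma$ satisfies*

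$$\Pr\big[\sigma_{k-r+1}(\Gamma)>C_0r/\sqrt k\,\big]\le C_0e^{-c_0r^2},\qquad 1\le r\le k/2. \tag{2.5}$$

*For $p\ge k$ and $t>0$, all $k$ singular values of a $p\times k$ Gaussian matrix lie within $\sqrt k+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.*

## 3. Analytical apparatus

Subsection 3.1 treats nearly rank-deficient matrices, and subsection 3.2 treats matrices without a gap.

### 3.1. Nearly rank-deficient matrices

The main result of the paper is the following.

**Theorem 3.** *Suppose that $A$ satisfies (1.5). Then there is a factorization (1.2) satisfying both error bounds in (1.6), with*

$$\|S\|_F\le3\sqrt{k(m-k+1)},\qquad\|T\|_F\le3\sqrt{k(n-k+1)}. \tag{3.1}$$

We shall perturb both factors of $A_k$ so as to reproduce $A_{IJ}$. To first order, this requires $k\times k$ matrices $Y,Z$ with

$$U_IY+ZV_J^*=E_{IJ}. \tag{3.2}$$

Suppose that $U_I$ and $V_J$ are invertible. Denote their singular values by $\alpha_a$ and $\beta_b$, and their left singular vectors by $p_a$ and $q_b$. Put $\hat E_{ab}=p_a^*E_{IJ}q_b$. In the bases of singular vectors, (3.2) reads $\alpha_a\hat Y_{ab}+\beta_b\hat Z_{ab}=\hat E_{ab}$. The minimum of $\|Y\|_F^2+\|Z\|_F^2$ over its solutions is therefore

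$$\Phi(I,J)=\sum_{a,b=1}^k\frac{|\hat E_{ab}|^2}{\alpha_a^2+\beta_b^2}, \tag{3.3}$$

and it is attained at

$$\hat Y_{ab}=\frac{\alpha_a\hat E_{ab}}{\alpha_a^2+\beta_b^2},\qquad \hat Z_{ab}=\frac{\beta_b\hat E_{ab}}{\alpha_a^2+\beta_b^2}. \tag{3.4}$$

A term of (3.3) is amplified only if $\alpha_a$ and $\beta_b$ are both small. The next lemma shows that the nearly singular directions of a volume sample are widely dispersed, so that those of two independent samples overlap little.

**Lemma 2.** *Let $[U\,|\,W]$ be an $m\times m$ unitary matrix, where $U$ has $k$ columns, and let $I$ be a volume sample for $U$. For $z\ge0$, let $\mu_1(z)\ge\mu_2(z)\ge\cdots$ be the eigenvalues of*

$$M(z)=\mathbb E\big[W_I^*(U_IU_I^*+z)^{-1}W_I\big].$$

*Then $M(z)\preceq k$, and for every integer $q\ge1$,*

$$\sum_{j=1}^q\int_0^\infty\mu_j(z)^2\,dz\le8k\,H_{\min(q,k)}. \tag{3.5}$$

*Proof.* By (2.3), $M(z)\preceq M(0)\preceq k$. To prove (3.5) we may assume that $q\le m-k$. Put $p=\min(q,k)$.

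The first step is to show that for arbitrary $z_1,\dots,z_q\ge0$ with sum $\zeta$,

$$\sum_{j=1}^qz_j\,\mu_j(z_j)\le\min\{p,\;2\sqrt{k\zeta}\}. \tag{3.6}$$

For $j=1,\dots,q$ in turn, choose a unit vector $x_j$ that is orthogonal to $x_1,\dots,x_{j-1}$ and lies in the span of the leading $j$ eigenvectors of $M(z_j)$. These vectors are not random, and $x_j^*M(z_j)x_j\ge\mu_j(z_j)$. Define

$$w_j=W_Ix_j\in\mathbb C^k,\qquad\theta_j=z_j\,w_j^*(U_IU_I^*+z_j)^{-1}w_j.$$

The left side of (3.6) is then at most $\mathbb E\sum_j\theta_j$. We also have

$$\sum_jw_jw_j^*\preceq W_IW_I^*\preceq\mathrm{Id}. \tag{3.7}$$

The matrix on the left of (3.7) has rank at most $p$, so $\sum_j\theta_j\le\sum_j\|w_j\|^2\le p$. This is the first bound in (3.6).

For the second, add the matrices $z_jw_jw_j^*$ to $U_IU_I^*$ one at a time, in order of increasing $z_j$. Let $G$ be the sum just after the term with index $j$ has been added. By (3.7), $G\preceq U_IU_I^*+z_j$. That term has therefore raised the logarithm of the determinant by

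$$-\log\big(1-z_jw_j^*G^{-1}w_j\big)\ge z_jw_j^*G^{-1}w_j\ge\theta_j.$$

The final sum is the principal submatrix $\Theta_{II}$ of

$$\Theta=UU^*+\sum_jz_j(Wx_j)(Wx_j)^*.$$

Jensen's inequality now gives

$$\mathbb E\sum_j\theta_j\le\log\mathbb E\,\frac{\det\Theta_{II}}{|\det U_I|^2}\le\log\sum_{|I|=k}\det\Theta_{II}.$$

The eigenvalues of $\Theta$ are $k$ ones, the numbers $z_j$, and zeros. With $\mathrm e_r$ denoting the elementary symmetric polynomials,

$$\sum_{|I|=k}\det\Theta_{II}=\sum_{r=0}^k\binom kr\mathrm e_r(z_1,\dots,z_q)\le\sum_{r\ge0}\frac{(k\zeta)^r}{(r!)^2}\le e^{2\sqrt{k\zeta}}.$$

This proves (3.6).

The second step is to apply (3.6) to level sets. Each $\mu_j$ is continuous and nonincreasing, and tends to zero at infinity. Given $s>0$, let $z_j$ be the length of $\{z\ge0:\mu_j(z)>s\}$, and put $\zeta(s)=\sum_{j\le q}z_j$. For each $j$, either $z_j=0$ or $\mu_j(z_j)=s$. The left side of (3.6) thus equals $s\zeta(s)$, and hence

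$$\zeta(s)\le\min\{p/s,\;4k/s^2\}.$$

Since $\zeta(s)=0$ for $s\ge k$,

$$\sum_{j=1}^q\int_0^\infty\mu_j^2\,dz=\int_0^k2s\,\zeta(s)\,ds\le\int_0^k\min\{2p,\,8k/s\}\,ds.$$

If $p\le4$, the last integral is at most $8k$. Otherwise it equals $8k(1+\log(p/4))$, which is at most $8k\log p$. In either case it is at most $8kH_p$. ∎

**Lemma 3.** *If $I$ and $J$ are independent volume samples for the matrices $U$ and $V$ in (1.1), then*

$$\mathbb E\,\Phi(I,J)\le4h^2,\qquad\mathbb E\,\|U_I^{-1}E_{IJ}V_J^{-*}\|_F^2\le k^2\|E\|_F^2. \tag{3.8}$$

*Proof.* Complete $U$ and $V$ to unitary matrices $[U\,|\,W]$ and $[V\,|\,W']$. Let $M,\mu_j$ and $M',\mu_j'$ be the corresponding objects of Lemma 2. We have $E=WDW'^*$, where $\sigma_j(D)=\sigma_{k+j}$. For $z\ge0$, put

$$f(z)=\sum_{a,b}\frac{|\hat E_{ab}|^2}{(\alpha_a^2+z)(\beta_b^2+z)}=\operatorname{tr}\big[(U_IU_I^*+z)^{-1}E_{IJ}(V_JV_J^*+z)^{-1}E_{IJ}^*\big].$$

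By independence and (2.4),

$$\mathbb Ef(z)=\operatorname{tr}\big[M(z)DM'(z)D^*\big]\le\sum_j\sigma_{k+j}^2\,\mu_j(z)\mu_j'(z). \tag{3.9}$$

At $z=0$ this gives the second bound in (3.8), because $\mu_j,\mu'_j\le k$.

For the first bound, observe that

$$\int_0^\infty\frac{dz}{(\alpha^2+z)(\beta^2+z)}\ge\int_0^\infty\frac{dz}{\big(z+\frac12(\alpha^2+\beta^2)\big)^2}=\frac2{\alpha^2+\beta^2}.$$

Hence $\Phi\le\frac12\int_0^\infty f\,dz$, and (3.9) yields

$$\mathbb E\,\Phi\le\frac12\sum_j\sigma_{k+j}^2c_j,\qquad c_j=\int_0^\infty\mu_j\mu_j'\,dz.$$

By (3.5) and the Cauchy–Schwarz inequality, $c_1+\dots+c_q\le8kH_{\min(q,k)}$ for every $q$. Summation by parts gives

$$\sum_j\sigma_{k+j}^2c_j\le8k\sum_{q\ge1}\big(\sigma_{k+q}^2-\sigma_{k+q+1}^2\big)H_{\min(q,k)}=8h^2.\qquad∎$$

*Proof of Theorem 3.* We first choose $I$ and $J$, and then correct the first-order solution so that it reproduces $A_{IJ}$ exactly.

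Put $N=U_I^{-1}E_{IJ}V_J^{-*}$. By (2.2), Lemma 3, and Remark 3, there are $I,J$ with $U_I,V_J$ invertible and

$$\Phi\le16h^2,\qquad\|N\|_F\le2k\|E\|_F\le\sigma_k/4, \tag{3.10}$$

$$\|U_I^{-1}\|_F^2\le4k(m-k+1),\qquad\|V_J^{-1}\|_F^2\le4k(n-k+1). \tag{3.11}$$

Define $Y,Z$ by (3.4). In the bases of singular vectors, the entries of $U_I^{-1}Z$ are those of $N$ multiplied by $\beta_b^2/(\alpha_a^2+\beta_b^2)$. Likewise, the entries of $YV_J^{-*}$ are those of $N$ multiplied by $\alpha_a^2/(\alpha_a^2+\beta_b^2)$. Both matrices therefore have Frobenius norm at most $\sigma_k/4$. Set

$$\Delta=U_I^{-1}Z\Sigma^{-1},\qquad\tilde Y=(\mathrm{Id}+\Delta)^{-1}Y,\qquad\Delta'=\Sigma^{-1}\tilde YV_J^{-*}. \tag{3.12}$$

Then $\|\Delta\|_2\le\frac14$, $\|\tilde Y\|_F\le\frac43\|Y\|_F$, and $\|\Delta'\|_2\le\frac13$. The perturbed factors are

$$L=U+P_IZ\Sigma^{-1},\qquad R^*=\Sigma V^*+\tilde YP_J^*. \tag{3.13}$$

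The matrices $L_I=U_I(\mathrm{Id}+\Delta)$ and $R_J^*=\Sigma(\mathrm{Id}+\Delta')V_J^*$ are invertible. By (3.2),

$$L_IR_J^*=L_I\Sigma V_J^*+L_I\tilde Y=U_I\Sigma V_J^*+ZV_J^*+U_IY=A_{IJ}.$$

Remark 2 now provides a factorization (1.2), in which

$$S=U_{I^c}(\mathrm{Id}+\Delta)^{-1}U_I^{-1},\qquad T=V_J^{-*}(\mathrm{Id}+\Delta')^{-1}V_{J^c}^*.$$

Thus (3.1) follows from (3.11).

It remains to estimate $X=E-C$, where

$$C=LR^*-A_k=P_IZV^*+L\tilde YP_J^*.$$

Since $Z\Sigma^{-1}=U_I\Delta$, we have $\|L\|_2\le\frac54$. Consequently,

$$\|C\|_F^2\le\big(\|Z\|_F+\tfrac53\|Y\|_F\big)^2\le\tfrac{34}9\,\Phi\le64h^2,$$

which gives the spectral bound in (1.6).

Because $U^*E=0$ and $EV=0$, the only part of $C$ that contributes to $\operatorname{tr}(E^*C)$ is $P_IZ\Sigma^{-1}\tilde YP_J^*$. Since $\sigma_{k+1}\le\sigma_k/8$,

$$|\operatorname{tr}(E^*C)|\le\frac{\sigma_{k+1}}{\sigma_k}\|Z\|_F\|\tilde Y\|_F\le\frac18\cdot\frac43\cdot\frac\Phi2=\frac\Phi{12}.$$

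We conclude that $\|X\|_F^2-\|E\|_F^2\le\big(\frac{34}9+\frac16\big)\Phi\le4\Phi\le64h^2$. ∎

*Observation 1.* The proof never improves on the classical bounds (3.11) for $U_I^{-1}$ and $V_J^{-1}$. Instead, (3.4) assigns each component of $E_{IJ}$ mainly to the side on which it is cheaper to interpolate. This is why no progress on the hypothesis of [10] is needed.

### 3.2. Matrices without a gap

If (1.5) fails, independent samples may produce a singular $A_{IJ}$. We therefore select sequentially: first a few more than $k$ rows, then $k$ columns, and finally $k$ of the retained rows.

**Theorem 4.** *For every $A$ with $\sigma_k>0$ there is a factorization (1.2) satisfying (1.8), with*

$$\|S\|_F\le\sqrt{2k(m-k)},\qquad\|T\|_F\le\sqrt{2k(n-k)}.$$

The first selection uses the barrier method of Batson, Spielman, and Srivastava [2]. Estimates of the following type are known [1, 13]. We give a proof because we need two of them for the same set.

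**Lemma 4.** *Let $U$ be a $(k+d)\times k$ matrix with orthonormal columns. Let $r$ be an integer with $1\le r\le d$, and put $b=(r+1)/2$. There is a set $K$ of $k+r$ rows such that $G=U_K^*U_K$ is invertible and*

$$\|G^{-1}\|_2\le\frac{(k+b)d}{b^2},\qquad\operatorname{tr}G^{-1}\le\frac{kd}b. \tag{3.14}$$

*Proof.* For $\rho=d,d-1,\dots,r$, we find a set $K$ of size $k+\rho$ such that

$$G\succ a_\rho,\qquad a_\rho\operatorname{tr}(G-a_\rho)^{-1}\le b,\qquad\text{where}\quad a_\rho=\frac b{k+b}\cdot\frac{\rho+1-b}{d+1-b}. \tag{3.15}$$

For $\rho=d$, take all the rows.

Suppose that (3.15) holds for some $\rho>r$. Write $a=a_\rho$ and $a'=a_{\rho-1}$, so that $a-a'=a'/(\rho-b)$. Put $\phi=\operatorname{tr}(G-a)^{-1}$ and $C=(G-a')^{-1}$. The resolvent identity gives

$$\operatorname{tr}C+(a-a')\operatorname{tr}C^2\le\phi.$$

Denoting the rows of $U$ by $u_i^*$, we have

$$\sum_{i\in K}(1-u_i^*Cu_i)=\rho-a'\operatorname{tr}C\ge\rho-b>0,\qquad\sum_{i\in K}u_i^*C^2u_i=\operatorname{tr}C+a'\operatorname{tr}C^2.$$

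Hence some $i\in K$ satisfies $u_i^*Cu_i<1$ and

$$\frac{u_i^*C^2u_i}{1-u_i^*Cu_i}\le\frac{\operatorname{tr}C+a'\operatorname{tr}C^2}{\rho-b}.$$

Delete this row. Then $G-u_iu_i^*\succ a'$, and the Sherman–Morrison formula gives

$$\operatorname{tr}(G-u_iu_i^*-a')^{-1}\le\phi+\frac\phi{\rho-b}=\frac{a\phi}{a'}\le\frac b{a'}.$$

This completes the induction.

Since $b\ge1$, we have $a_r\ge b^2/((k+b)d)$, which proves the first bound in (3.14). The eigenvalues $y_j$ of $a_r(G-a_r)^{-1}$ have sum at most $b$. By concavity,

$$a_r\operatorname{tr}G^{-1}=\sum_{j=1}^k\frac{y_j}{1+y_j}\le\frac{kb}{k+b},$$

which proves the second. ∎

*Proof of Theorem 4.* After taking adjoints if necessary, we have $d=m-k$. Put

$$\theta=\max\{d^{1/3},(d/k)^{1/2}\},\qquad r=\lfloor\theta\rfloor.$$

Then $1\le r\le d$. Take $K$ and $G$ from Lemma 4.

First, fit the right factor to the rows $K$ by setting

$$R^*=G^{-1}U_K^*A_K=\Sigma V^*+G^{-1}U_K^*E_K.$$

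This matrix has rank $k$, since $R^*V=\Sigma$. The residual $X_1=A-UR^*$ equals $E-UG^{-1}U_K^*E_K$, and these two terms have orthogonal ranges. Hence

$$\|X_1\|_2^2\le(1+\|G^{-1}\|_2)\,\sigma_{k+1}^2.$$

The rows $K$ of $X_1$ form the matrix $F=(\mathrm{Id}-U_KG^{-1}U_K^*)E_K$. The factor in parentheses is an orthogonal projector of rank $r$, so $\|F\|_F^2\le r\sigma_{k+1}^2$. Moreover, $U_K^*F=0$.

Second, let $Q$ be an orthonormal basis of the range of $R$, and let $J$ be a volume sample for $Q$. Put $\mathcal V=QQ_J^{-1}=RR_J^{-1}$. For any vector $f$ we have $f-\mathcal Vf_J=w-QQ_J^{-1}w_J$, where $w=f-QQ^*f$. By (2.3), the mean squared norm of this vector is at most $(k+1)\|f\|^2$. Apply this to the columns of $F^*$. By (2.2) and Remark 3, we can then fix $J$ so that

$$\|F-FP_J\mathcal V^*\|_F^2\le2(k+1)r\sigma_{k+1}^2,\qquad\|T\|_F^2=\|Q_J^{-1}\|_F^2-k\le2k(n-k).$$

Define $L=U+P_KFP_JR_J^{-*}$ and $X=A-LR^*$. Outside the rows $K$, the matrix $X$ agrees with $X_1$. In those rows it equals $F-FP_J\mathcal V^*$, so it vanishes on $K\times J$. By (3.14),

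$$\|X\|_2^2\le\Big(1+\frac{4kd}{(r+1)^2}+\frac{2d}{r+1}+2(k+1)r\Big)\sigma_{k+1}^2\le11k\theta\,\sigma_{k+1}^2.$$

This implies (1.8).

Third, $U_K^*F=0$ implies that $L_K^*L_K\succeq G$. We also have $L^*L=L_K^*L_K+\mathrm{Id}-G$. If $I\subset K$ is a volume sample for $L_K$, then (2.2) and (3.14) give

$$\mathbb E\,\|LL_I^{-1}\|_F^2\le(r+1)\big(k+\operatorname{tr}[(\mathrm{Id}-G)G^{-1}]\big)=(r+1)\operatorname{tr}G^{-1}\le2kd.$$

Fix an $I$ for which $\|LL_I^{-1}\|_F^2\le 2kd$. Since $X$ vanishes on $I\times J$, Remark 2 completes the proof. ∎

## 4. Numerical apparatus

Suppose that the truncated SVD $U\Sigma V^*$ is available. The construction in Theorem 3 can then be carried out in three steps.

The first step is to draw $I$ and $J$ independently. A volume sample for $U$ is produced by $k$ steps of the Gram–Schmidt process on its rows, with each pivot drawn with probability proportional to its squared residual norm (see [3, 5]).

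The second step is to form $E_{IJ}=A_{IJ}-U_I\Sigma V_J^*$ and solve the $k\times k$ Sylvester equation

$$U_IU_I^*\,\Xi+\Xi\,V_JV_J^*=E_{IJ}. \tag{4.1}$$

The matrices in (3.4) are $Y=U_I^*\Xi$ and $Z=\Xi V_J$.

The third step is to evaluate (3.12), (3.13), and (2.1).

These steps require $O((m+n)k^2)$ operations and read $k^2$ entries of $A$. By Markov's inequality, with probability at least $\frac12$ none of the four random variables in the proof exceeds eight times its mean. On this event, and provided that $\sigma_k\ge12k\|E\|_F$, the proof gives (1.6) with $h$ replaced by $\sqrt2\,h$, and (3.1) with an additional factor $\sqrt2$. These statements refer to exact arithmetic.

## 5. Lower bounds

The examples in this section have arbitrarily large gaps. They apply to all real or complex factorizations (1.2), with no restriction on the norms of $S$ and $T$.

**Theorem 5.** *Let $\gamma>0$ be arbitrary.*

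(a) *For all $k\ge1$ and $m,n>k$, there is a real $m\times n$ matrix with $\sigma_k\ge\gamma\|E\|_F>0$ for which every factorization (1.2) satisfies*

$$\|X\|_2\ge\tfrac13\sqrt{k+1}\;\sigma_{k+1}. \tag{5.1}$$

(b) *There are absolute constants $c>0$ and $k_0$ with the following property. For all $k\ge k_0$ and $m,n\ge2k$, there is a real $m\times n$ matrix with $\sigma_k\ge\gamma\|E\|_F>0$ for which every factorization (1.2) satisfies*

$$\|X\|_F^2\ge\|E\|_F^2+c\,k\log k\;\sigma_{k+1}^2. \tag{5.2}$$

Subsection 5.1 reduces both statements to a linear problem. Subsections 5.2 and 5.3 contain the two constructions.

### 5.1. Reduction to a linear problem

Let $[U\,|\,W]$ be real orthogonal, where $U$ has $k$ columns. Let $E=WDW^*\ne0$ be real, and put

$$A_t=t\,UU^*+E.$$

For $t>\|D\|_2$, this is a splitting (1.1) with $\sigma_k=t$ and $\sigma_{k+1}=\|D\|_2$.

**Lemma 5.** *Fix $I,J$ and a matrix norm. Let $\delta(t)$ be the infimum of $\|A_t-B\|$ over all $B$ of rank at most $k$ that agree with $A_t$ on $I\times J$. Then $\liminf_{t\to\infty}\delta(t)$ is at least the infimum of $\|X\|$ subject to*

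$$X_{IJ}=0,\qquad W^*XW=D. \tag{5.3}$$

*Proof.* We may assume that the lower limit is finite. Choose a sequence $t\to\infty$ and errors $X_t=A_t-B_t$ that converge to a matrix $X$ whose norm is this lower limit. Clearly $X_{IJ}=0$.

In the basis $[U\,|\,W]$, the leading $k\times k$ block of $B_t$ is $t-U^*X_tU$, which is invertible for large $t$. Its Schur complement vanishes, because $B_t$ has rank at most $k$. Thus

$$D-W^*X_tW=W^*X_tU\,(t-U^*X_tU)^{-1}\,U^*X_tW\longrightarrow0.\qquad∎$$

There are finitely many pairs $I,J$. It therefore suffices to bound the solutions of (5.3) from below for every pair, and then to take $t$ large.

Larger values of $m$ and $n$ are obtained by padding $A_t$ with zeros. If $I$ or $J$ contains an added index, then $\mathcal UA_{IJ}\mathcal V^*$ has rank less than $k$, and the error is at least $t$. Otherwise, the bound applies to the restriction of the factorization to the original block.

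### 5.2. The spectral norm

We use the simplex configuration that is familiar from the lower bound for column selection in [9].

*Proof of Theorem 5(a).* Let $W$ be the single vector $w=(k+1)^{-1/2}(1,\dots,1)^*\in\mathbb R^{k+1}$, and let $D=1$. The sets $I$ and $J$ each omit one index, say $i$ and $j$. If $X$ satisfies (5.3), then

$$1=w^*Xw=w_i\,e_i^*Xw+w_j\,(w-w_ie_i)^*Xe_j\le\frac{2\|X\|_2}{\sqrt{k+1}}.$$

By Lemma 5, (5.1) holds for all large $t$. ∎

*Remark 4.* It is sometimes convenient to require that $I=J$ (compare [4, Remark 8]). This rules out any dimension-free bound, even for $k=1$ and positive definite matrices with an arbitrarily large gap. Take $U=u=n^{-1/2}(1,\dots,1)^*$, $D=\mathrm{Id}$, and $I=J=\{i\}$. The vector $x=e_i-n^{-1/2}u$ is orthogonal to $u$, so (5.3) gives

$$1-\tfrac1n=x^*Xx=-n^{-1/2}\,(u^*Xx+e_i^*Xu).$$

Hence $\|X\|_2\ge(n-1)/(2\sqrt n)$.

### 5.3. The Frobenius norm

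We construct $U$ so that every square submatrix $U_I$ has many small singular values at each of about $\log k$ scales. Each scale then contributes a multiple of $k$ to (3.3).

*Proof of Theorem 5(b).* Let $\mathcal R$ be the set of powers of two in $[k^{2/3},k^{5/6}]$. It has at least $\frac16\log_2k-1$ elements. Throughout, $k$ is sufficiently large.

The first step is to choose $U$. Let $\Gamma$ be a $2k\times k$ Gaussian matrix. There are at most $4^k$ sets $I$ of size $k$, and $r^2\ge k^{4/3}$ for $r\in\mathcal R$. By Theorem 2 and a union bound, we can fix $\Gamma$ so that $\sigma_k(\Gamma)\ge\sqrt k/4$, every $\Gamma_I$ is invertible, and

$$\sigma_{k-r+1}(\Gamma_I)\le C_0r/\sqrt k\qquad\text{for all } I \text{ and all } r\in\mathcal R.$$

Put $U=V=\Gamma(\Gamma^*\Gamma)^{-1/2}$, and complete it to an orthogonal matrix $[U\,|\,W]$. Number the singular values $\alpha_a$ of $U_I$ and $\beta_b$ of $U_J$ in increasing order. For all $I,J$ and all $r\in\mathcal R$, we then have

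$$\alpha_a^2,\ \beta_b^2\le\frac{16C_0^2r^2}{k^2}\le\frac12\qquad\text{whenever } a,b\le r. \tag{5.4}$$

The second step is to choose $D$. Let $D=\Gamma'/(3\sqrt k)$, where $\Gamma'$ is a $k\times k$ Gaussian matrix. Fix $I,J$, and take the singular vectors $p_a,q_b$ to be real. Since $W_IW_I^*=\mathrm{Id}-U_IU_I^*$, the vectors $W_I^*p_a$ are orthogonal, with squared norms $1-\alpha_a^2$. Similarly, the vectors $W_J^*q_b$ are orthogonal, with squared norms $1-\beta_b^2$. The numbers

$$\hat E_{ab}=(W_I^*p_a)^*D\,(W_J^*q_b)$$

are therefore independent centered normal variables. By (5.4), their variances are at least $1/(36k)$ when $a,b\le r$ and $r\in\mathcal R$.

A chi-square variable with $\nu$ degrees of freedom is less than $\nu/2$ with probability at most $e^{-\nu/16}$. Taking $\nu=r^2/4$, we obtain

$$\sum_{r/2<a,b\le r}|\hat E_{ab}|^2\ge\frac{r^2}{288k} \tag{5.5}$$

except with probability at most $e^{-r^2/64}$. There are at most $16^k$ pairs $I,J$. By a second union bound and Theorem 2, we can fix $D$ so that $0<\|D\|_2\le1$ and (5.5) holds for all $I,J$ and all $r\in\mathcal R$.

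The ranges of summation in (5.5) are disjoint for different $r$. Combining (5.4) and (5.5), we find that for all $I,J$,

$$\Phi(I,J)\ge\sum_{r\in\mathcal R}\frac{r^2}{288k}\cdot\frac{k^2}{32C_0^2r^2}\ge2c\,k\log k, \tag{5.6}$$

with an absolute constant $c>0$.

Finally, let $X$ satisfy (5.3). Put $Y_0=-U^*X$ and $Z_0=-WW^*XU$. Then $X=E-UY_0-Z_0U^*$, and the three terms are orthogonal in the Frobenius inner product. Since $X_{IJ}=0$, the matrices $Y=Y_0P_J$ and $Z=P_I^*Z_0$ solve (3.2). By the minimality of (3.3),

$$\|X\|_F^2=\|E\|_F^2+\|Y_0\|_F^2+\|Z_0\|_F^2\ge\|E\|_F^2+\Phi(I,J).$$

As $\sigma_{k+1}\le1$, (5.6) and Lemma 5 give (5.2) for all large $t$. ∎

## 6. Conclusions

For matrices with the gap (1.5), the dependence of the error bound of [4] on the dimensions can be removed, at the cost of a constant factor in the bounds on the interpolation matrices. For this class, the worst-case excess of the squared Frobenius error over that of the truncated SVD has the exact order $k\log k\;\sigma_{k+1}^2$ as $k\to\infty$. The worst-case ratio $\|X\|_2/\sigma_{k+1}$ lies between $\frac13\sqrt{k+1}$ and $9\sqrt{k(1+\log k)}$.

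Two questions remain open. The first is whether the logarithm is needed in the spectral norm. Theorem 5(b) shows that it cannot be removed by a better estimate of $\Phi$. The second is whether Theorem 3 holds without a gap. Lemmas 2 and 3 do not use (1.5), which enters only in passing from the linear equation (3.2) to an exact factorization. Without it, we have proved only the dimension-dependent bound of Theorem 4.
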